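# The Number of Neighbors Needed for a Continuous Mixed Limit

Claude

*Autonomous unpublished manuscript*

Mixed limits of stationary Gaussian Markov fields on the periodic $d$-dimensional lattice are studied, with couplings that may have either sign and may depend on the mesh. The limits are assumed to give every Fourier coefficient a finite positive variance. When the neighborhood does not change with the mesh, the smallest number of neighbors that can produce continuous sample functions is shown to be $d^2+2$ for even $d$ and $d^2+3$ for odd $d\ge 3$. More generally, the orders of Sobolev smoothness obtainable from $m$ fixed neighbors are determined exactly, and all of them are obtained from a cross. When the neighborhood may change with the mesh, more than $d(d+1)/2$ neighbors are still needed.

*Key words and phrases:* mixed limit theorems, Gaussian Markov random fields, neighborhood systems, smoothness of sample functions.

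## 1. Introduction

Let $\mathbf Z_n^d$ be the periodic lattice with $n^d$ sites, and let $N$ be a finite subset of $\mathbf Z^d\setminus\{0\}$ with $N=-N$. We call $N$ the *neighborhood*, and join each site $h$ to the sites $h+j$, $j\in N$. A centered stationary Gaussian prior on this graph has a density proportional to

$$
\exp\Big\{-\frac1{2n^d}\Big[q(n)\sum_h x_h^2+\frac12\sum_h\sum_{j\in N}c_j(n)(x_h-x_{h+j})^2\Big]\Big\},\tag{1.1}
$$

where the *couplings* $c_j(n)=c_{-j}(n)$ are real. Any normalization of the field can be absorbed into $q(n)$ and $c_j(n)$. The only requirement on these constants is that the *symbol*

$$
\beta_n(k)=q(n)+\sum_{j\in N}c_j(n)\Big(1-\cos\frac{2\pi\langle j,k\rangle}{n}\Big)\tag{1.2}
$$

be positive for all $k\in\mathbf Z^d$. The Fourier coefficients $\hat X_n(k)=n^{-d}\sum_h X_he^{-2\pi \mathrm i\langle k,h\rangle/n}$ of a random configuration then have variances $1/\beta_n(k)$.

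We say that $\beta$ is a *mixed limit* if

$$
\beta_n(k)\to\beta(k),\qquad 0<\beta(k)<\infty,\qquad\text{for every }k\in\mathbf Z^d.\tag{1.3}
$$

Finiteness excludes degenerate limits, such as a field that is constant in space. The limiting field on the unit torus $M^d$ is the random Fourier series

$$
X(t)=\sum_k\beta(k)^{-1/2}Z_k\,e^{2\pi \mathrm i\langle k,t\rangle},
$$

where the $Z_k$ are the Fourier coefficients of real white noise. For $s\ge0$, the probability that $X$ lies in the Sobolev space $H^s(M^d)$ is one or zero according as

$$
S(s)=\sum_k\frac{(1+|k|)^{2s}}{\beta(k)}
$$

is finite or infinite. In particular, continuous sample functions require $S(0)<\infty$.

This model was studied by Grenander and Sethuraman (1994, Section 4). Their examples show that one and the same neighborhood can give very different limits when the couplings are made to cancel to high order as $n$ grows. Some of the limits are continuous, and others are only Schwartz distributions. Now the cost of updating a site in stochastic relaxation is proportional to $|N|$. It is therefore natural to ask how small $N$ can be if the prior is to describe a continuous image.

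Earlier limit theorems begin with a chosen family of couplings. Kurien and Sethuraman (1993) considered further families in the present setting. The planar nearest neighbor model has a generalized field as its limit; see Besag and Mondal (2005). The membrane model has a continuous limit only for $d\le3$ (Cipriani, Dan, and Hazra, 2019), and the same authors (2020) treated mixtures of the two models with mesh dependent weights. The usual route to more smoothness is to take a power of $\kappa^2-\Delta$, as in Lindgren, Rue, and Lindström (2011). Continuity then requires a power greater than $d/2$, and $|N|$ grows exponentially with $d$. Sparse difference formulas for a *prescribed* operator have been studied by Seibold (2008) and Davydov and Schaback (2018). In our problem the limiting operator is free, and need not be elliptic or homogeneous. We know of no earlier determination of the number of neighbors required.

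We shall prove that no fixed neighborhood gives more smoothness than a cross of the same size. Write an even number $m$ as $m=2(ad+b)$ with integers $a\ge0$ and $0\le b<d$, and put

$$
\sigma(d,m)=a-\frac d2+\frac b{2a+2}.\tag{1.4}
$$

For $s\ge0$, some fixed neighborhood of at most $m$ sites has a mixed limit in $H^s$ if and only if $s<\sigma(d,m)$. The smallest sizes that allow continuity are thus $2,6,12,18,28$ for $d=1,\dots,5$.

Section 2 contains the limit theorem for crosses, which is elementary. The main work is in the lower bounds. Section 3 gives the sharp bound for fixed neighborhoods. Section 4 lets $N$ vary arbitrarily with $n$ and shows, by a different method, that $H^s$ then requires more than $d(d+1)/2+2sd$ neighbors. We do not claim that this last bound is sharp.

Throughout, $K$ denotes a finite positive constant whose value may change from line to line.

## 2. Convergence of Fields on Cross-Shaped Neighborhoods

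Let $a_1,\dots,a_d$ be positive integers, and let $a_*$ be the smallest of them. The *cross* with these arms is

$$
N=\{\pm le_i:\ 1\le l\le a_i,\ 1\le i\le d\},
$$

where $e_1,\dots,e_d$ are the unit vectors. It has $2\sum a_i$ sites. Take

$$
q(n)=1,\qquad c_{\pm le_i}(n)=(-1)^{l+1}\binom{2a_i}{a_i+l}\Big(\frac n{2\pi}\Big)^{2a_i}.\tag{2.1}
$$

By the binomial theorem,

$$
\beta_n(k)=1+\sum_{i=1}^d\Big(\frac n\pi\sin\frac{\pi k_i}n\Big)^{2a_i}\ \longrightarrow\ \beta(k)=1+\sum_{i=1}^dk_i^{2a_i}.\tag{2.2}
$$

We interpolate a configuration by

$$
X_n(t)=\operatorname{Re}\sum_{k\in(-n/2,\,n/2]^d}\hat X_n(k)e^{2\pi \mathrm i\langle k,t\rangle},
$$

so that $X_n(h/n)=X_h$. For non-integer $s$, $C^s$ denotes the Hölder space.

**THEOREM 1.** *Let $s\ge0$. The limit in* (2.2) *satisfies $S(s)<\infty$ if and only if*

$$
\sum_{i=1}^d\frac1{2a_i}+\frac s{a_*}<1.\tag{2.3}
$$

*In that case $X_n$ converges to $X$ in distribution in $C^s(M^d)$.*

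*Proof.* Denote the left side of (2.3) by $\theta$. For $T\ge1$, there are at most $KT^{\sum1/(2a_i)}$ points with $\beta(k)\le T$, and they satisfy $1+|k|\le KT^{1/(2a_*)}$. The points with $T/2<\beta(k)\le T$ thus contribute at most $KT^{\theta-1}$ to $S(s)$. Summing over $T=1,2,4,\dots$ shows that (2.3) is sufficient.

Conversely, the box $T^{1/(2a_i)}\le k_i\le2T^{1/(2a_i)}$, $1\le i\le d$, contributes at least $K^{-1}T^{\theta-1}$. If $S(s)<\infty$, this must tend to zero as $T\to\infty$. Hence $\theta<1$.

Now assume (2.3). Let $\ell=\lfloor s\rfloor$, and choose $\eta\in(s-\ell,1)$ with $S(\ell+\eta)<\infty$. On $(-n/2,n/2]^d$ we have $\beta_n\ge K^{-1}\beta$, and the variables $\hat X_n(k)$ are orthogonal. Therefore, for $|\gamma|\le\ell$ and uniformly in $n$,

$$
E|\partial^\gamma X_n(t)|^2\le K,\qquad E|\partial^\gamma X_n(t)-\partial^\gamma X_n(t')|^2\le K|t-t'|^{2\eta}.
$$

The fields are Gaussian, so the corresponding bounds hold for all moments. By Kolmogorov's criterion, $E\|X_n\|_{C^{s'}}$ is bounded for $s<s'<\ell+\eta$. This gives tightness in $C^s$. By (2.2), any finite set of Fourier coefficients of $X_n$ converges in law to the same set of coefficients of $X$, which identifies the limit. ∎

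## 3. Limits of Fields with a Fixed Neighborhood

In this section $N$ is any neighborhood that does not depend on $n$. We first describe a space of polynomials that contains all its mixed limits. It is a trigonometric form of the "least space" of de Boor and Ron (1990).

Let $\mathcal E$ be the vector space over $\mathbf Q$ spanned by $1$, $\cos\langle j,x\rangle$ and $\sin\langle j,x\rangle$, $j\in N$. Let $\mathcal E^+$ and $\mathcal E^-$ be its subspaces of even and odd functions. Among the $f\in\mathcal E$ consider those whose Taylor series at $0$ has no terms of degree less than $r$, and let $V_r$ be the space of their homogeneous terms of degree $r$. These are forms with rational coefficients.

Write $\partial_u$ for the derivative along $u$. Since $\mathcal E$ is closed under differentiation,

$$
\partial_uV_r\subset V_{r-1}\qquad\text{for }u\in\mathbf Q^d.\tag{3.1}
$$

In the definition of $V_r$ we may take $f$ to have the parity of $r$. So the spaces $V_r$ with $r$ odd are the successive quotients of the filtration of $\mathcal E^-$ by order of vanishing at $0$. Consequently

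$$
\sum_{r\text{ odd}}\dim V_r=\dim\mathcal E^-=|N|/2.\tag{3.2}
$$

**LEMMA 1.** *Every mixed limit is the restriction to $\mathbf Z^d$ of a polynomial in the real span of $V_0,V_2,V_4,\dots$.*

*Proof.* Using the same filtration on $\mathcal E^+$, choose a basis $f_1,\dots,f_L$ of $\mathcal E^+$ whose lowest terms $p_1,\dots,p_L$ form a basis of $V_0\oplus V_2\oplus\cdots$. Let $r_l=\deg p_l$. Then

$$
f_{l,n}(k)=(n/2\pi)^{r_l}f_l(2\pi k/n)\to p_l(k)
$$

for each $k$. By (1.2), $\beta_n=\sum_l\gamma_{l,n}f_{l,n}$ with real $\gamma_{l,n}$.

The $p_l$ are linearly independent as functions on $\mathbf Z^d$, so their matrix of values at some $L$ lattice points is invertible. Applying (1.3) at these points, we find that each $\gamma_{l,n}$ has a limit $\gamma_l$. Hence $\beta=\sum_l\gamma_lp_l$. ∎

The next lemma shows that if one of the spaces $V_r$ is small, then all the later ones are at most linear in many directions. The maximal rank argument in its proof is that of Flanders (1962).

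**LEMMA 2.** *For each $r\ge1$ there is a subspace $U\subset\mathbf Q^d$, of codimension at most $\dim V_r$, such that $\partial_u^2V_{r'}=0$ for all $u\in U$ and all $r'>r$.*

*Proof.* Choose $p_0\in V_{r+1}$ for which the space $W=\{\partial_vp_0:v\in\mathbf Q^d\}$ has the largest dimension, say $\rho$. Put $U=\{u:\partial_up_0=0\}$. Its codimension is $\rho$, and $\rho\le\dim V_r$ by (3.1).

Let $u\in U$ and $p\in V_{r+1}$. We claim that $\partial_up\in W$. Suppose not, and let $\partial_{v_1}p_0,\dots,\partial_{v_\rho}p_0$ be a basis of $W$. The $\rho+1$ forms

$$
\partial_{v_1}(p_0+\lambda p),\ \dots,\ \partial_{v_\rho}(p_0+\lambda p),\ \partial_up
$$

are independent at $\lambda=0$, and hence for a small rational $\lambda\ne0$. All of them are first derivatives of $p_0+\lambda p$, because $\partial_up=\partial_{u/\lambda}(p_0+\lambda p)$. This contradicts the choice of $p_0$.

Thus $\partial_up=\partial_vp_0$ for some $v$, and

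$$
\partial_u^2p=\partial_v\partial_up_0=0.
$$

Finally let $p\in V_{r'}$ with $r'>r+1$. Its partial derivatives of order $r'-r-1$ lie in $V_{r+1}$. So all derivatives of that order of $\partial_u^2p$ vanish. Since $\partial_u^2p$ is a form of degree $r'-2\ge r'-r-1$, it is zero. ∎

We can now compare $N$ with a cross. The cross depends only on $N$, and not on the couplings.

**THEOREM 2.** *For every neighborhood $N$ there are linearly independent vectors $u_1,\dots,u_d\in\mathbf Z^d$ and integers $a_1,\dots,a_d\ge0$ with*

$$
2(a_1+\cdots+a_d)\le|N|\tag{3.3}
$$

*such that every mixed limit $\beta$ for $N$ satisfies*

$$
\beta(y_1u_1+\cdots+y_du_d)\le K\Big(1+\sum_{i:\,a_i>0}y_i^{2a_i}\Big),\qquad y\in\mathbf Z^d,\tag{3.4}
$$

*with a constant $K$ depending on $\beta$.*

*Proof.* For $l\ge0$, let $U_l$ be the subspace given by Lemma 2 for $r=2l+1$. For large $l$ it is all of $\mathbf Q^d$. Choose a basis of $U_0$, extend it by vectors of $U_1$ to a basis of $U_0+U_1$, and continue in this way. After clearing denominators we have a basis $u_1,\dots,u_d$ of $\mathbf Q^d$ consisting of integer vectors.

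Let $a_i$ be the stage at which $u_i$ was chosen, so that $u_i\in U_{a_i}$. Then

$$
\#\{i:a_i>l\}=\operatorname{codim}(U_0+\cdots+U_l)\le\dim V_{2l+1}.
$$

Summing over $l$ and using (3.2) gives (3.3).

Let $P$ be the polynomial of Lemma 1, and write

$$
Q(y)=P\Big(\sum_i y_iu_i\Big)=\sum_{\alpha\in\mathcal A}Q_\alpha y^\alpha,\qquad Q_\alpha\ne0.
$$

Note that $Q>0$ on $\mathbf Z^d$. Call $\alpha$ *even* if all its coordinates are even.

Suppose that $\alpha\in\mathcal A$ is even and that $\alpha_i>0$. Then $\partial_{u_i}^2$ does not annihilate the homogeneous part of $P$ of degree $|\alpha|$. By Lemma 2, $|\alpha|\le2a_i+1$, and therefore $|\alpha|\le2a_i$.

Define weights by $w_i=1/(2a_i)$ when $a_i>0$, and let $w_i$ be any positive number when $a_i=0$. We have just seen that $w_i\le1/|\alpha|$ whenever $\alpha\in\mathcal A$ is even and $\alpha_i>0$. Thus

$$
\langle w,\alpha\rangle\le1\qquad\text{for all even }\alpha\in\mathcal A.\tag{3.5}
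$$

We remove the word "even" by using positivity, as in the familiar argument for the vertices of a Newton polytope (see Reznick, 1978). Let $w'$ be a vector with positive coordinates for which $\langle w',\alpha\rangle$ has a unique maximizer $\alpha$ in $\mathcal A$. For any signs $\epsilon_i=\pm1$,

$$
Q\big(\epsilon_1\lfloor T^{w_1'}\rfloor,\dots,\epsilon_d\lfloor T^{w_d'}\rfloor\big)\sim Q_\alpha\,\epsilon^\alpha\, T^{\langle w',\alpha\rangle}\qquad\text{as }T\to\infty.
$$

The left side is positive for every choice of signs, so $\alpha$ is even. Such vectors $w'$ are dense in the positive orthant. Letting $w'\to w$, we conclude that (3.5) holds for every $\alpha\in\mathcal A$.

Since $w_i$ is arbitrary when $a_i=0$, the corresponding variables do not occur in $Q$. Let $R=1+\sum_{a_i>0}y_i^{2a_i}$. The variables that do occur satisfy $|y_i|\le R^{w_i}$. Hence $|y^\alpha|\le R$ for all $\alpha\in\mathcal A$, and (3.4) follows. ∎

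**THEOREM 3.** *Let $s\ge0$, let $m=2(ad+b)$ with $0\le b<d$, and let $\sigma(d,m)$ be given by* (1.4). *The following are equivalent.*

(i) *Some fixed neighborhood with at most $m$ sites has a mixed limit with sample functions in $H^s(M^d)$.*

(ii) $s<\sigma(d,m)$.

*When they hold, the fields* (2.1) *on the cross with $b$ arms of length $a+1$ and $d-b$ arms of length $a$ converge in distribution in $C^s(M^d)$.*

*Proof.* For $a\ge1$ and the cross just described, condition (2.3) reads

$$
s<a\Big(1-\frac{d-b}{2a}-\frac b{2a+2}\Big)=\sigma(d,m).
$$

If (ii) holds, then $\sigma(d,m)>0$, which forces $a\ge1$. So (i) and the last assertion follow from Theorem 1.

Suppose that (i) holds. Restrict the sum $S(s)$ to the sublattice generated by the vectors $u_i$ of Theorem 2. By (3.4),

$$
\sum_{y\in\mathbf Z^d}\frac{(1+|y|)^{2s}}{1+\sum_{a_i>0}y_i^{2a_i}}<\infty.
$$

No $a_i$ can be zero, for then the sum along the $i$th axis would diverge. By Theorem 1, the $a_i$ satisfy (2.3).

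The left side of (2.3) does not increase when an arm is lengthened. In view of (3.3), we may thus assume that $\sum a_i=m/2$. Nor does it increase when two arms with $a_i\ge a_j+2$ are replaced by $a_i-1$ and $a_j+1$. Repeating this step leads to the cross in the statement, and (ii) follows. ∎

**COROLLARY 1.** *The smallest size of a fixed neighborhood having a mixed limit with continuous sample functions is*

$$
2\quad(d=1),\qquad d^2+2\quad(d\text{ even}),\qquad d^2+3\quad(d\text{ odd},\ d\ge3).
$$

*For a smaller fixed neighborhood, no mixed limit is even square integrable.*

*Proof.* By Theorem 3 we need the least $m$ with $\sigma(d,m)>0$, that is, with $b>(d-2a)(a+1)$. If $d-2a\ge2$, the right side is at least $d$, and there is no solution.

For even $d$, the first solution is $a=d/2$, $b=1$. For odd $d\ge5$, it is $a=(d-1)/2$, $b=(d+3)/2$. For $d=1,3$ this value of $b$ is not less than $d$, and the first solution is $a=(d+1)/2$, $b=0$. ∎

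We give three examples.

**EXAMPLE 1.** Let $d=2$. Then $\sigma(2,4)=0$, $\sigma(2,6)=1/4$ and $\sigma(2,8)=1$. Six neighbors suffice for continuity, with the limit $1+k_1^2+k_2^4$. The cross with eight sites gives every order $s<1$, as does the square of $\kappa^2-\Delta$, which uses twelve. For $d=3$ and $d=4$, the smallest power of $\kappa^2-\Delta$ with a continuous limit uses $24$ and $128$ neighbors. The minima are $12$ and $18$.

**EXAMPLE 2.** Let $N=\{\pm(1,0),\pm(0,1),\pm(1,1)\}$, the neighborhood of the triangular lattice. The space $\mathcal E^+$ has dimension $4$, and so does $V_0\oplus V_2$. By Lemma 1 every mixed limit has degree at most two, so $S(0)=\infty$. Having the number of sites in Corollary 1 is therefore not enough by itself.

**EXAMPLE 3.** Let $N$ consist of the eight nearest sites in the plane. Example 5 of Grenander and Sethuraman (1994) obtains $\beta(k)=q+8\pi^4k_1^2k_2^2$ and states that the limit is continuous. This needs a correction, since $\beta$ is constant on the axes and so $S(0)=\infty$.

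The neighborhood does admit a continuous limit. The symbol

$$
\beta_n(k)=\prod_{i=1}^2\Big(1+\frac{n^2}{\pi^2}\sin^2\frac{\pi k_i}n\Big)
$$

tends to $(1+k_1^2)(1+k_2^2)$. Here $S(s)<\infty$ for $s<1/2$, and the tightness argument of Theorem 1 applies. No couplings on this $N$ do better. Indeed, Lemma 1 with $d=1$ shows that $\beta(k_1,0)$ is always at most quadratic, so $S(1/2)=\infty$.

## 4. Fields with Neighborhoods Depending on $n$

We now replace $N$ in (1.1) by an arbitrary symmetric set $N_n\subset\mathbf Z_n^d\setminus\{0\}$ with $|N_n|\le m$, where $m\ge1$. The neighbors may lie at any distance, so we are considering all stationary Gaussian fields whose precision matrices have at most $m$ off-diagonal entries in each row. Mixed limits are defined by (1.3), as before. They need no longer be polynomials, and the spaces $V_r$ are not available.

**THEOREM 4.** *Let $|N_n|\le m$ for all $n$, and let $\beta$ be a mixed limit.*

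(i) *If the limiting field has sample functions in $H^s(M^d)$, where $s\ge0$, then*

$$
m>\frac{d(d+1)}2+2sd.
$$

(ii) *If $\beta(k)\ge K^{-1}|k|^{2a}$ for all $k$, where $a>0$, then $m\ge2ad$.*

For integer $a$, the cross with equal arms attains the bound in (ii).

The proof uses two lemmas. For an even polynomial $P$, let $\mathcal O(P)$ be the real span of its partial derivatives of odd order.

**LEMMA 3.** *There is an even polynomial $P$, positive on $\mathbf R^d$, such that $\dim\mathcal O(P)\le m/2$ and*

$$
\beta(k)\le KP(x)\qquad\text{whenever }k\in\mathbf Z^d,\ |x-k|_\infty\le\tfrac12.\tag{4.1}
$$

*Proof.* By (1.2), the kernel $\beta_n(k+k')$ has rank at most $m+1$. Also

$$
\beta_n(k+k')-\beta_n(k-k')=2\sum_{j\in N_n}c_j(n)\sin\frac{2\pi\langle j,k\rangle}n\,\sin\frac{2\pi\langle j,k'\rangle}n,
$$

which has rank at most $m/2$, since $j$ and $-j$ give the same term. The vanishing of minors is preserved in the limit. So the translates of $\beta$ span a finite dimensional space $\mathcal T$ of functions on $\mathbf Z^d$. The odd functions in $\mathcal T$ are spanned by the odd parts of these translates, and form a space of dimension at most $m/2$.

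Let $\tau_e$ denote translation by $e$. For each $i$, the function $\beta_n$ is annihilated by a monic polynomial in $\tau_{e_i}$ of degree $m+1$ whose roots lie on the unit circle. Passing to a subsequence, we see that the same is true of $\beta$. Decomposing $\mathcal T\otimes\mathbf C$ into joint generalized eigenspaces of the translations, we obtain a finite sum

$$
\beta(k)=\sum_\chi\chi(k)P_\chi(k),
$$

where the $\chi$ are unitary characters of $\mathbf Z^d$ and the $P_\chi$ are polynomials.

For each $\chi\ne1$ in this sum, choose $e\in\mathbf Z^d$ with $\operatorname{Re}\chi(e)<0$. The operator $\tau_e+\tau_{-e}-2\operatorname{Re}\chi(e)$ has positive coefficients and preserves evenness. It sends $\chi P_\chi$ to $\chi$ times a polynomial of lower degree. Applying high powers of all these operators to $\beta$ removes the terms with $\chi\ne1$. It leaves an even real polynomial $P_0\in\mathcal T$ with $P_0\ge K^{-1}\beta$ on $\mathbf Z^d$.

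The derivatives of a polynomial are linear combinations of its integer translates. Hence $\mathcal O(P_0)$ consists of odd functions in $\mathcal T$, and $\dim\mathcal O(P_0)\le m/2$.

To get positivity between the lattice points we use a cardinal spline. Let $\varphi$ be the density of a sum of $\deg P_0+2$ independent vectors, each uniform on $[-\frac12,\frac12]^d$. At the nonzero lattice points its Fourier transform vanishes to an order greater than $\deg P_0$. Poisson summation gives

$$
P(x):=\int P_0(y)\varphi(x-y)\,dy=\sum_kP_0(k)\varphi(x-k).
$$

The first expression is a linear combination of derivatives of $P_0$ of even order. So $P$ is even and $\mathcal O(P)\subset\mathcal O(P_0)$. The second expression gives (4.1), because $\varphi$ is bounded away from zero on $[-\frac12,\frac12]^d$. ∎

The next lemma produces large ellipsoids on which $P$ is small on the average. We find them by maximizing a determinant, in the manner of John (1948). The estimate (4.4) in the proof is the standard bound on the minors of a transfer matrix by the dimension of its state space; see Kailath (1980).

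**LEMMA 4.** *Let $P$ be an even polynomial, non-negative on $\mathbf R^d$, with $\dim\mathcal O(P)\le\nu$, where $\nu>0$. For every large $T$ there is a positive definite matrix $G$ such that*

$$
\det G\ge K^{-1}T^{d(d+1)/(2\nu)},\qquad\|G\|\ge K^{-1}T^{d/\nu},\qquad\int_{|z|\le1}P(G^{1/2}z)\,dz\le KT,
$$

*where $K$ does not depend on $T$.*

*Proof.* For a positive definite $G$, put $L_G=\sum_{i,j}G_{ij}\partial_i\partial_j$, and define the finite sums

$$
\mu(G)=\sum_{l\ge0}(L_G^lP)(0),\qquad\Psi(G)=\sum_{l\ge1}\frac{(L_G^lP)(0)}l,\qquad H_{ij}(G)=\sum_{l\ge0}(\partial_i\partial_jL_G^lP)(0).
$$

The symmetric matrix $H=H(G)$ is the gradient of $\Psi$, and $\operatorname{tr}(GH)=\mu(G)-P(0)$.

Let $Z$ be a standard normal vector and $\xi$ an independent standard exponential variable. Since $E\xi^l=l!$, we have $\mu(G)=E\,P(\sqrt{2\xi}\,G^{1/2}Z)$. The density of $\sqrt{2\xi}\,Z$ is bounded below on the unit ball. Therefore

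$$
0\le\int_{|z|\le1}P(G^{1/2}z)\,dz\le K\mu(G).\tag{4.2}
$$

Next, $\Psi(G)=\int_0^1(\mu(tG)-P(0))\,dt/t$. For $t\le1/(1+\|G\|)$ we have $|\mu(tG)-P(0)|\le Kt\|G\|$, and for larger $t$ we have $\mu(tG)\ge0$. It follows that

$$
\Psi(G)\ge-K-K\log(1+\|G\|).\tag{4.3}
$$

We now show that

$$
\text{every minor of }GH(G)\text{ is a polynomial in }G\text{ of degree at most }\nu.\tag{4.4}
$$

Define $A:\mathbf R^d\to\mathcal O(P)$ by $Au=\partial_uP$, and $B:\mathcal O(P)\to\mathbf R^d$ by $Bf=\nabla f(0)$. The operator $L_G$ acts nilpotently on $\mathcal O(P)$, so $\det(I-L_G)=1$ on that space, and

$$
GH(G)=GB(I-L_G)^{-1}A.
$$

By the Schur complement formula, the minor with row set $J$ and column set $J'$ equals

$$
\pm\det\begin{pmatrix}I-L_G&A_{J'}\\(GB)_J&0\end{pmatrix}.
$$

Here $A_{J'}$ consists of the chosen columns of $A$, and $(GB)_J$ of the chosen rows of $GB$. Only the first $\dim\mathcal O(P)$ columns of this matrix depend on $G$, and they are affine in $G$. This proves (4.4).

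Fix $T\ge1$, and for $y\ge0$ let

$$
g(y)=\max_{G>0}\big\{\log\det G-T^{-1}\Psi(G)-e^{-y}\operatorname{tr}G\big\}.
$$

By (4.3), the expression in braces tends to $-\infty$ when $G$ becomes unbounded or singular, so the maximum is attained. Taking $G=I$ shows that $g(0)\ge-K$.

At a maximizer, $G^{-1}=T^{-1}H+e^{-y}I$, that is,

$$
T^{-1}GH=I-e^{-y}G.\tag{4.5}
$$

Taking traces, we obtain $e^{-y}\operatorname{tr}G+\mu(G)/T=d+P(0)/T$. Both terms on the left are non-negative, and thus

$$
\|G\|\le Ke^y,\qquad\mu(G)\le KT.\tag{4.6}
$$

The matrix in (4.5) is symmetric and its eigenvalues are less than one. Denote them by $\eta_1,\dots,\eta_d$, arranged so that $|\eta_1|\ge\cdots\ge|\eta_d|$. The product $|\eta_1\cdots\eta_j|$ is the operator norm of its matrix of $j\times j$ minors. By (4.4) and (4.6),

$$
|\eta_j|^j\le|\eta_1\cdots\eta_j|\le Ke^{\nu y}T^{-j}.
$$

So there is a constant $K_0$, independent of $y$ and $T$, with $|\eta_j|\le K_0e^{\nu y/j}/T$ for all $j$. Take $T>2K_0$ and put $y_j=(j/\nu)\log(T/(2K_0))$. The bound becomes

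$$
|\eta_j|\le\tfrac12e^{\nu(y-y_j)/j}.\tag{4.7}
$$

As a function of $e^{-y}$, $g$ is a finite maximum of affine functions, and so it is convex. Hence $g$ is absolutely continuous on bounded intervals, and for almost every $y$,

$$
g'(y)=e^{-y}\operatorname{tr}G=\sum_{j=1}^d(1-\eta_j).
$$

Each term is positive. We integrate from $0$ to $y_d$, keep the $j$th term only on $[0,y_j]$, and use (4.7). This gives

$$
g(y_d)\ge g(0)+\sum_{j=1}^d\Big(y_j-\frac j{2\nu}\Big)\ge\frac{d(d+1)}{2\nu}\log T-K.
$$

Let $G$ be a maximizer for $y=y_d$. By (4.3) and (4.6),

$$
\log\det G\ge g(y_d)+T^{-1}\Psi(G)\ge g(y_d)-K(1+y_d)/T\ge g(y_d)-K.
$$

This is the first assertion. By (4.5) and (4.7), $G$ has the eigenvalue $e^{y_d}(1-\eta_d)\ge e^{y_d}/2$, which is the second. The third follows from (4.2) and (4.6). ∎

*Proof of Theorem 4.* Take $P$ from Lemma 3, and apply Lemma 4 with $\nu=m/2$. Let $v$ be a unit eigenvector for the largest eigenvalue of $G$, and put

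$$
\Omega_T=\{G^{1/2}z:\ |z|\le1,\ \langle z,v\rangle\ge\tfrac12\}.
$$

The volume $|\Omega_T|$ is a constant multiple of $(\det G)^{1/2}$. Thus

$$
|\Omega_T|\ge K^{-1}T^{d(d+1)/(2m)},\qquad\int_{\Omega_T}P\le KT|\Omega_T|,\qquad|x|\ge K^{-1}T^{d/m}\ \text{ on }\Omega_T.\tag{4.8}
$$

By (4.8) and the Cauchy–Schwarz inequality,

$$
\int_{\Omega_T}\frac{|x|^{2s}}{P(x)}\,dx\ \ge\ K^{-1}T^{2sd/m}\,\frac{|\Omega_T|^2}{\int_{\Omega_T}P}\ \ge\ K^{-1}T^{\,2sd/m+d(d+1)/(2m)-1}.
$$

If $S(s)<\infty$, then $|x|^{2s}/P(x)$ is integrable over $\mathbf R^d$ by (4.1). Since $\Omega_T$ recedes to infinity, the left side tends to zero. The exponent on the right is therefore negative, and this is (i).

Under the hypothesis of (ii), (4.1) gives $P(x)\ge K^{-1}|x|^{2a}$ for large $|x|$. Averaging over $\Omega_T$ and using (4.8), we get $T^{2ad/m}\le KT$ for all large $T$. Hence $m\ge2ad$. ∎

## 5. Remarks

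Corollary 1 and Theorem 4 show that letting the neighborhood vary can save at most half of the neighbors needed for continuity. A cross with equal arms reaches $H^s$ with at most $d^2+2sd+2d$ sites. So for fixed $d$ the relative saving tends to zero as $s\to\infty$. We have not been able to decide whether any saving is possible at all.

For $d\ge2$, a continuous limit requires some repellent couplings. If all $c_j(n)\ge0$, then $(\beta_n(k)-\beta_n(0))^{1/2}$ is subadditive in $k$, by Minkowski's inequality. It follows that $\beta(k)\le K(1+|k|^2)$, and $S(0)=\infty$.

The lower bounds use stationarity and the Gaussian form (1.1), with one real variable at each site. They do not cover non-Gaussian acceptor functions or vector valued generators. The limits (2.2) are in general not isotropic, and a requirement of exact isotropy may raise the number of neighbors.

## References

1. BESAG, J., AND MONDAL, D. (2005). First-order intrinsic autoregressions and the de Wijs process. *Biometrika* **92** 909–920.
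2. CIPRIANI, A., DAN, B., AND HAZRA, R. S. (2019). The scaling limit of the membrane model. *Ann. Probab.* **47** 3963–4001.
3. CIPRIANI, A., DAN, B., AND HAZRA, R. S. (2020). Scaling limit of semiflexible polymers: a phase transition. *Comm. Math. Phys.* **377** 1505–1544.
4. DAVYDOV, O., AND SCHABACK, R. (2018). Minimal numerical differentiation formulas. *Numer. Math.* **140** 555–592.
5. DE BOOR, C., AND RON, A. (1990). On multivariate polynomial interpolation. *Constr. Approx.* **6** 287–302.
6. FLANDERS, H. (1962). On spaces of linear transformations with bounded rank. *J. London Math. Soc.* **37** 10–16.
7. GRENANDER, U., AND SETHURAMAN, J. (1994). Mixed limit theorems for pattern analysis. *J. Multivariate Anal.* **51** 414–431.
8. JOHN, F. (1948). Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, pp. 187–204. Interscience, New York.
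9. KAILATH, T. (1980). *Linear Systems.* Prentice-Hall, Englewood Cliffs, NJ.
10. KURIEN, T. V., AND SETHURAMAN, J. (1993). Singularities in Gaussian random fields. *J. Theoret. Probab.* **6** 89–99.
11. LINDGREN, F., RUE, H., AND LINDSTRÖM, J. (2011). An explicit link between Gaussian fields and Gaussian Markov random fields: the stochastic partial differential equation approach. *J. Roy. Statist. Soc. Ser. B* **73** 423–498.
12. REZNICK, B. (1978). Extremal PSD forms with few terms. *Duke Math. J.* **45** 363–374.
13. SEIBOLD, B. (2008). Minimal positive stencils in meshfree finite difference methods for the Poisson equation. *Comput. Methods Appl. Mech. Engrg.* **198** 592–601.
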